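# UNIVERSALITY AND UNDECIDABILITY OF RATIONAL GAMES ON THE SQUARE

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In a game on the unit square two players choose $x$ and $y$ according to probability measures on $[0,1]$, and the second pays the first an amount $K(x,y)$. For continuous $K$, Ville's theorem **(18)** provides a value and optimal strategies. Kretschmer (**12**, § 5.6) obtained these from the extremal elements of two dual programmes in paired spaces; see **(3)** for later work on this correspondence. Such an existence theorem leaves two questions. One is structural and asks what the sets of optimal strategies can be. The other is computational and asks whether a finitely described game can be solved exactly.

The first question was answered for matrix games in **(1; 7)** and studied for general continuous payoffs in **(2; 8)**. Polynomial games behave much like matrix games. They have finitely supported solutions of bounded size **(5)**, every pair of finitely supported strategies is the unique solution of one of them **(6)**, and they reduce to semidefinite programmes **(14)**. Finite exact algorithms also exist for certain other continuous programmes **(16)**. The next class is that of *rational games*, in which $K$ is a quotient of real polynomials whose denominator has no zero on the closed square. Glicksberg and Gross **(8)** found that such a game need not have a finitely supported solution, and Gross **(9)** constructed one whose only solution is the Cantor distribution; see also (**10**, chapter 7). We know of no general result on either question for this class.

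This paper shows that the optimal sets of rational games are arbitrary, apart from an auxiliary part of small mass. Fix a rational $\epsilon\in(0,1)$ and a proper subset $D$ of $[0,1]$ consisting of finitely many closed rational intervals. Let $C$ and $C'$ be any non-empty weakly closed convex sets of probability measures on $D$. Then there is a rational game whose two optimal sets are mapped bijectively, by restriction to $D$, onto $(1-\epsilon)C$ and $(1-\epsilon)C'$. Its degree is bounded in terms of $D$ and $\epsilon$ alone, and in fact a single family with two real parameters serves for all $C$ and $C'$. The auxiliary part cannot in general be omitted.

The second question has a negative answer. For rational games with integer coefficients and bounded degree, no algorithm decides whether the value is zero, or whether a finitely supported solution exists. In one such game neither player has a computable optimal strategy. We do not estimate the degree needed.

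The passage from a functional equation for a measure to a rational payoff follows the idea of Gross's example. The coding of several integers by prime powers is used as in **(13)**, and the forcing of Boolean values by linear inequalities is familiar from **(4)**. The main difficulty is that a rational function cannot be prescribed separately on different subintervals. Lemma 6 overcomes this. It obliges a player to carry a small, uniquely determined correcting measure, in whose presence restriction to a subinterval becomes a polynomial operation.

The lemmas are collected in § 2. The main theorems are proved in § 3, and § 4 draws consequences for programmes with rational kernels. Section 5 contains examples, the first of which shows that the auxiliary part is necessary.

**2. Preliminary lemmas.** Let $I=[0,1]$ and $\mathbb N=\{0,1,\dots\}$. The finite non-negative Borel measures on $I$ are denoted by $M$, the probability measures by $P$, and those carried by a closed set $D$ by $P(D)$. They have the weak topology of their pairing with the continuous functions. Unless otherwise stated, polynomials have rational coefficients, and intervals are closed and non-degenerate with rational endpoints. For recursion theory we refer to **(11; 15)**. We use the fact that every non-empty recursively enumerable (r.e.) set is the range of a primitive recursive function, and Tarski's theorem **(17)** that the first-order theory of the real field is decidable.

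The image of a measure $\xi$ under $f$ is written $f_*\xi$. For polynomials $a,f$ put $[a,f]\xi=f_*(a\xi)$. Then

$$[a,f][b,g]=[\,b\cdot(a\circ g),\ f\circ g\,].\tag{1}$$

Let $\partial$ denote differentiation of distributions on the line. An *equation* in unknowns $\xi_1,\dots,\xi_k\in M$ asserts the vanishing of a finite sum of terms $[a,f]\xi_j$, $\partial[a,f]\xi_j$ and $q\delta_u$, with $q,u$ rational. A *system* is a finite set of equations. It is *bounded* if the masses of the unknowns are bounded on its set of solutions.

An *array* is a function from some $\mathbb N^d$ to $[0,1]$. A *scheme* is a finite set of non-strict affine inequalities, with rational coefficients, among terms $a(t_1,\dots,t_d)$. Here $a$ is an unknown array, and each $t_i$ is $0$, a variable, or a variable plus $1$. The inequalities must hold for all values of the variables in $\mathbb N$.

LEMMA 1. *For every primitive recursive function $f$ there is a scheme which has exactly one solution, and one of the arrays in this solution is the indicator $\chi_f(n,m)$ of the relation $m=f(n)$.*

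*Proof.* The conditions

$$\Delta(0,0)=1,\quad \Delta(n+1,0)=\Delta(0,m+1)=0,\quad \Delta(n+1,m+1)=\Delta(n,m)$$

determine the indicator of equality. The terms $\Delta(0,m)$, $\Delta(n+1,m)$ and $\Delta(n_i,m)$ then give the zero function, the successor and the projections. If $f=g(h_1,\dots,h_s)$, adjoin to the schemes for $g,h_1,\dots,h_s$ the two inequalities

$$|\chi_f(n,m)-\chi_g(l_1,\dots,l_s,m)|\le\sum_i\bigl(1-\chi_{h_i}(n,l_i)\bigr).$$

They force the correct value when $l_i=h_i(n)$ for all $i$, and are vacuous otherwise. If $f(n,0)=g(n)$ and $f(n,j+1)=h(n,j,f(n,j))$, adjoin

$$\chi_f(n,0,m)=\chi_g(n,m),\qquad |\chi_f(n,j+1,m)-\chi_h(n,j,l,m)|\le 1-\chi_f(n,j,l).$$

The required indicator satisfies these conditions, and induction on $j$ shows that no other array does.

It follows that terms $a(f(n))$, with $f$ primitive recursive, may be used in schemes at the cost of uniquely determined extra arrays. Indeed, $|b(n)-a(m)|\le1-\chi_f(n,m)$ holds for all $n,m$ if and only if $b=a\circ f$.

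Let $\Pi$ be a finite set of primes and let $a$ be an array indexed by $\mathbb N^\Pi$. Its *code* is the finite measure

$$\sum_n a(n)\,x_n\,\delta_{x_n},\qquad x_n=\prod_{p\in\Pi}p^{-n_p}.$$

The points $x_n$ are distinct, so the code determines the array. Such measures are called $\Pi$-*codes*. An unknown $d$-dimensional array of a scheme is coded with the first $d$ primes.

LEMMA 2. *For every scheme there is a bounded system whose solutions correspond bijectively to those of the scheme, the codes of the arrays being among the unknowns.*

*Proof.* Put $S_p=[1/p,x/p]$, and let $\beta_\Pi$ be the code of the constant array $1$. Since $S_p$ is a contraction in the variation norm, these measures are determined by the equations

$$\beta_\emptyset=\delta_1,\qquad \beta_\Pi=\beta_{\Pi\setminus\{p\}}+S_p\beta_\Pi\quad(p\in\Pi).$$

A measure $\alpha\in M$ is a $\Pi$-code if and only if $\alpha+\alpha'=\beta_\Pi$ for some $\alpha'\in M$, which is then unique. For $p\in\Pi$, a $\Pi$-code has exactly one decomposition

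$$\alpha=\alpha^0+S_p\alpha^+$$

in which $\alpha^0$ is a $(\Pi\setminus\{p\})$-code and $\alpha^+$ is a $\Pi$-code. The first codes the restriction of the array to $n_p=0$, and the second codes its shift by $1$ in the index $n_p$. Thus restrictions and shifts can be expressed by equations with uniquely determined extra unknowns.

Assign new primes to the variables $n=(n_1,\dots,n_s)$ of the scheme. Each term has the form $a(t(n))$, where $t(n)=t(0)+\sum n_jv_j$ and $t(0),v_j\in\{0,1\}^d$. For each term introduce the code of an array $u(m,n)$ on $\mathbb N^d\times\mathbb N^s$, subject to

$$u(m,0)=a(m+t(0)),\qquad u(m,n+\mathbf 1_j)=u(m+v_j,n)\quad(1\le j\le s),$$

where $\mathbf 1_j$ is the $j$th unit vector. These conditions involve only restrictions and shifts, and their unique solution is $u(m,n)=a(m+t(n))$. Restriction to $m=0$ gives the code of the term, regarded as an array in $n$.

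An inequality of the scheme now says that a rational linear combination of these codes and of the appropriate $\beta_\Pi$ is non-negative. Equate this combination to a new unknown in $M$. Every unknown introduced is determined by the arrays and has bounded mass.

LEMMA 3. *Put $w_n(t)=2^{-n(n-1)/2}\bigl((2+t)/3\bigr)^n$. Let $\rho\in P$, and let $\alpha=\sum a(n)2^{-n}\delta_{2^{-n}}$ be the code of an array $a$. The system*

$$\sigma=[1,(2+x)/3]\rho+[x/2,x/2]\sigma,\qquad \partial\zeta=\sigma-\alpha,\qquad \partial\zeta'=[1,2x/3]\alpha-\sigma$$

*has a solution $\sigma,\zeta,\zeta'\in M$ if and only if $a(n)=\int w_n\,d\rho$ for all $n$. The solution is then unique, and each of its three measures has mass at most $2$.*

*Proof.* The operator $[x/2,x/2]$ has norm at most $\frac12$ on measures on $I$. Hence the first equation has the unique solution $\sigma=\sum\sigma_n$, where

$$\sigma_n=[x/2,x/2]^n[1,(2+x)/3]\rho.$$

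The measure $\sigma_n$ is carried by $[\frac23 2^{-n},2^{-n}]$ and has mass $2^{-n}\int w_n\,d\rho$.

The other equations force $\zeta$ and $\zeta'$ to have the right-continuous densities $\sigma[0,t]-\alpha[0,t]$ and $\alpha[0,3t/2]-\sigma[0,t]$. They are therefore solvable in $M$ exactly when

$$\alpha[0,t]\le\sigma[0,t]\le\alpha[0,3t/2]\qquad(t\ge0).\tag{2}$$

Note that (2) makes both densities vanish for $t\ge1$. At $t=2^{-n}$ the outer members of (2) agree. Thus (2) implies $\sum_{j\ge n}2^{-j}a(j)=\sum_{j\ge n}\sigma_j(I)$ for every $n$, and so $a(n)=\int w_n\,d\rho$. Conversely, these equalities and the location of $\sigma_n$ give (2). The bounds follow from $\sigma(I)\le2$.

LEMMA 4. *Let $W$ be an r.e. set of pairs of polynomials. There is a bounded system, with unknowns $\xi_1=\rho,\ \xi_2=\tau,\ \xi_3,\dots,\xi_k$, whose solutions are mapped bijectively by $(\rho,\tau)$ onto the set of pairs in $P\times P$ satisfying*

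$$\int g\,d\rho+\int h\,d\tau\ge0\quad\text{for all }(g,h)\in W.$$

*In every solution some unknown has infinite support.*

*Proof.* Let $n\mapsto(n',n'')$ be a primitive recursive enumeration of $\mathbb N^2$ with $n',n''\le n$. Define pairs of polynomials by

$$\Gamma_{3n}=(w_n,0),\qquad\Gamma_{3n+1}=(0,w_n),\qquad\Gamma_{3n+2}=\tfrac12(\Gamma_{n'}-\Gamma_{n''}).$$

This list contains zero and is closed under halving. The pairs $\Gamma$ such that $2^{-j}\Gamma$ is in the list for all large $j$ therefore form an additive group. The group contains the pairs $(w_n,0)$ and $(0,w_n)$, which are a basis over the rationals. Hence every pair of polynomials is a positive multiple of some $\Gamma_n$. The indices $n$ for which $\Gamma_n$ is zero or a positive multiple of a member of $W$ form a non-empty r.e. set. Let it be the range of the primitive recursive function $f$.

By Lemma 1 we may form a scheme for arrays $a,a^*,s$ with the conditions

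$$2s(3n)-1=a(n),\qquad 2s(3n+1)-1=a^*(n),$$

$$2s(3n+2)-1=s(n')-s(n''),\qquad 2s(f(n))-1\ge0.$$

Convert it to a system by Lemma 2. Adjoin $[1,0]\rho=\delta_0$ and $[1,0]\tau=\delta_0$, together with the equations of Lemma 3 for $(\rho,a)$ and for $(\tau,a^*)$.

For given $\rho,\tau\in P$, the first three conditions force $2s(n)-1=\int g\,d\rho+\int h\,d\tau$, where $(g,h)=\Gamma_n$. By induction this number lies in $[-1,1]$, so $s$ is an array. The fourth condition is then equivalent to the required inequalities, and all other unknowns are determined. Finally, the unknown $\beta_{\{2\}}$ has infinite support.

A subset of $P$ is called *effective* if it is defined by the inequalities $\int g\,d\rho\ge0$ with $g$ in an r.e. set of polynomials. Continuous piecewise linear functions $\psi$ with rational vertices may be allowed in place of polynomials, since $\psi$ can be replaced by all polynomials $g$ with $g\ge\psi$ on $I$. In particular, $P(D)$ is effective when $D$ is a finite union of intervals.

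LEMMA 5. *There is an r.e. set $W$ of pairs of polynomials for which the sets*

$$C_\theta=\Bigl\{\rho\in P;\ \int g\,d\rho+h(\theta)\ge0\text{ for all }(g,h)\in W\Bigr\}\qquad(\theta\in I)$$

*are exactly the closed convex subsets of $P$, the empty set included. Rational values of $\theta$ give exactly the effective sets, and such a value can be computed from a machine enumerating the defining inequalities.*

*Proof.* Enumerate effectively as $g_0,g_1,\dots$ the polynomials whose coefficients have absolute sum at most $1$. For $E\subset\mathbb N$, let $C(E)$ be the subset of $P$ defined by $\int g_n\,d\rho\ge0$ for $n\in E$. By the separation theorem and Weierstrass's theorem, every closed convex subset of $P$ is some $C(E)$. The effective ones are the sets $C(E_e)$, where $E_0,E_1,\dots$ is a standard enumeration of the r.e. sets.

Let $U_n$ be the union of the following open intervals:

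(a) the intervals $(1/(e+3),1/(e+2))$ for which $n\in E_e$;

(b) the subintervals of $(\frac12,1)$ of the form $(j10^{-n-1},(j+\frac12)10^{-n-1})$, with $j$ an integer.

Let $W$ consist of the pairs $(g_n,h)$ such that $h\ge0$ on $I$ and, for one of these intervals $U$, $h\ge1$ on $I\setminus U$. This set is r.e. For fixed $n$, the infimum of the numbers $h(\theta)$ is $0$ if $\theta\in U_n$, and is at least $1$ otherwise. Since $|g_n|\le1$ on $I$,

$$C_\theta=C(\{n;\ \theta\in U_n\}).$$

For rational $\theta$ the set in braces is r.e., and for $\theta=2/(2e+5)$ it is $E_e$. An arbitrary $E$ is obtained from the decimal $\theta=0.5d_0d_1\ldots$, where $d_n=1$ for $n\in E$ and $d_n=6$ otherwise.

The next lemma replaces several unknown measures by one.

LEMMA 6. *Let $J_0,\dots,J_m$ be disjoint intervals in $I$, and let $\kappa\in(0,1)$ be rational. Let $\iota_j$ be the increasing affine map of $I$ onto $J_j$, and write $\mu_j=(\iota_j^{-1})_*(\mu|J_j)$. There are non-zero polynomials $p,T,b_0,\dots,b_{m+1}$, with $T$ non-constant, such that the solutions $\mu\in M$ of*

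$$\mu=\sum_{j=0}^m[b_j,\iota_j\circ T]\mu,\qquad [1,p]\mu=[b_{m+1},T^2]\mu\tag{3}$$

*have the following properties.*

(a) *Each is carried by $J_0\cup\dots\cup J_m$ and satisfies $\mu_j=[b_j,T]\mu$ for $0\le j\le m$.*

(b) *For arbitrarily prescribed $\mu_1,\dots,\mu_m\in M$ there is exactly one solution, and it depends linearly on them.*

(c) *Each satisfies $\mu(J_0)\le\kappa\mu(I)$.*

*Proof.* Choose disjoint intervals $G_0,\dots,G_{m+1}$ in $J_0$, and put

$$Z=G_0\cup\dots\cup G_{m+1}\cup J_1\cup\dots\cup J_m.$$

Let $p$ be a small positive rational multiple of $-\prod(x-u)(x-u')$, the product being taken over the components $[u,u']$ of $Z$. Then $Z=\{p\ge0\}$, and we may suppose that $p(Z)\subset I$.

Next we choose $T$ so that it maps each component of $Z$ homeomorphically onto $I$. Let $\psi$ be a smooth function which on each component is the increasing affine map onto $I$. Let $T_0$ be a polynomial agreeing with $\psi$ at the endpoints of the components. The zeros of $p$ are simple, so $(\psi-T_0)/p$ is smooth. If a polynomial $q$ approximates it closely enough in $C^1(I)$, then $T=T_0+pq$ has the correct endpoint values and a positive derivative on $Z$.

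Put $\lambda=\kappa/(2m+4)$. The indicator $1_{G_i}$ is continuous on $Z$. By Weierstrass's theorem there are polynomials $b_i$ such that

$$c_i=1_{G_i}-\lambda b_i\quad\text{satisfies}\quad 0\le c_i\le\lambda\ \text{ on }Z\qquad(0\le i\le m+1).$$

In particular $b_i>0$ on $G_i$.

The right side of the second equation in (3) is carried by $[0,\infty)$. Since $\mu\ge0$, every solution is carried by $Z$. We may therefore confine attention to measures on $Z$. For these, each $[b_i,T]\mu$ is a signed measure on $I$. As the $J_j$ are disjoint, the first equation in (3) is equivalent to

$$[b_i,T]\mu=\mu_i\tag{4}$$

for $0\le i\le m$. This proves (a). Put $\mu_{m+1}=(\sqrt p)_*\mu$. Squaring is a homeomorphism of $I$, so the second equation in (3) is equivalent to (4) for $i=m+1$.

After multiplication by $\lambda$, (4) reads

$$T_*(\mu|G_i)=T_*(c_i\mu)+\lambda\mu_i.$$

Let $t_i:I\to G_i$ be the inverse of $T|G_i$. Then (3) is equivalent to $\mu|J_0=\Phi\mu$, where

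$$\Phi\mu=\sum_{i=0}^{m+1}(t_i)_*\bigl(T_*(c_i\mu)+\lambda\mu_i\bigr).$$

The operator $\Phi$ on the signed measures on $Z$ is linear and positive. Its values are carried by $Z\cap J_0$, and its norm is at most $2\lambda(m+2)=\kappa$. This proves (c). Finally, prescribing $\mu_1,\dots,\mu_m$ amounts to prescribing the restriction $\mu'$ of $\mu$ to $J_1\cup\dots\cup J_m$. The condition on $\mu$ becomes $\mu=\mu'+\Phi\mu$. Its unique solution $\sum_{n\ge0}\Phi^n\mu'$ is non-negative, which proves (b).

LEMMA 7. *Let $f_1,\dots,f_L$ be polynomials mapping $I$ into $[-R,R]$, where $f_1$ is non-constant and different from the others. Let $a_1$ be a non-zero polynomial. There are rational numbers $c$ and $r$, with $|c|\ge R+2$ and $0<r<1$, which have the following property. Suppose that $F$ is holomorphic for $|z-c|>r$ and vanishes at infinity, and that*

$$a_1\,(F\circ f_1)+\sum_{i=2}^La_i\,(F^{(d_i)}\circ f_i)\tag{5}$$

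*is constant on $I$ for some real polynomials $a_2,\dots,a_L$ and some $d_i\in\{0,1\}$. Then $F=0$.*

*Proof.* Choose a rational $z_0$ such that $|f_1(z_0)|\ge R+2$, $a_1(z_0)\ne0$, and $f_i(z_0)\ne f_1(z_0)$ for $i\ge2$. Put $c=f_1(z_0)$. The complex points at which some $f_i$ equals $c$ form a finite set disjoint from $I$. Surround them by open discs whose closures are disjoint from one another and from $I$. Take the disc $V$ about $z_0$ so small that $a_1$ and $f_2-c,\dots,f_L-c$ have no zero on $\bar V$.

Let $\Omega$ be the complement of the union of the open discs. Each $|f_i-c|$ has a positive infimum on $\Omega$, and for $i\ge2$ also on $\bar V$. Choose a rational $r\in(0,1)$ smaller than all these infima.

The function (5) is holomorphic near $\Omega$. The interior of $\Omega$ is connected and contains $I$, so (5) is equal to a constant $v$ throughout $\Omega$. Hence $F\circ f_1$ agrees on the boundary of $V$ with

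$$G=\Bigl(v-\sum_{i\ge2}a_i\,(F^{(d_i)}\circ f_i)\Bigr)\Big/a_1,$$

which is holomorphic near $\bar V$. Write $F(z)=\sum_{n\ge0}\gamma_n(z-c)^{-n-1}$, and let $s\ge1$ be the number of zeros of $f_1-c$ in $V$, counted with multiplicity. Integrating term by term around the boundary of $V$ gives

$$0=\frac1{2\pi i}\oint G\,(f_1-c)^nf_1'\,dz=s\gamma_n\qquad(n\ge0).$$

Thus $F=0$.

**3. Games with rational payoff.** Let $v$ be the value of a game $K$. A strategy $\mu\in P$ of the first player is *optimal* if $\int K(x,y)\,d\mu(x)\ge v$ for all $y\in I$. A strategy $\nu\in P$ of the second player is optimal if $\int K(x,y)\,d\nu(y)\le v$ for all $x\in I$.

Fix a non-empty finite union of intervals $D\subsetneq I$ and a rational $\epsilon\in(0,1)$. We say that a convex set $O\subset P$ *reproduces* a set $C\subset P(D)$ if

$$\mu\mapsto(1-\epsilon)^{-1}\mu|D$$

is an affine homeomorphism of $O$ onto $C$. With the notation of Lemma 5, put $C_\theta^D=C_\theta\cap P(D)$.

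THEOREM 1. *There are rational functions $K_0,K_1,K_2,K_3$, depending only on $D$ and $\epsilon$, with rational coefficients and with denominators which do not vanish on $I\times I$, such that for all $\theta,\eta\in I$ the game*

$$K_{\theta\eta}=K_0+\theta K_1+\eta K_2+\theta\eta K_3$$

*has the following properties.*

(a) *If $C_\theta^D$ and $C_\eta^D$ are non-empty, the value is zero. The optimal strategies of the first player reproduce $C_\theta^D$, those of the second reproduce $C_\eta^D$, and all of them have infinite support.*

(b) *If exactly one of $C_\theta^D$ and $C_\eta^D$ is empty, every optimal strategy of either player has finite support. The value is negative if $C_\theta^D$ is the empty one, and positive otherwise.*

*Proof.* We first describe $C^D_\theta$ by equations in a single measure. Take the system of Lemma 4 for the set $W$ of Lemma 5. Choose a positive integer $\Lambda$ such that $\sum_{j=1}^k\xi_j(I)\le\Lambda\epsilon/2$ in every solution. Choose disjoint intervals $J_0,\dots,J_{k+1}$ in $I\setminus D$, and let $J_{k+2},\dots,J_m$ be the components of $D$. Apply Lemma 6 with $\kappa=\epsilon/2$. Let $N_\theta$ be the set of $\mu\in P$ which satisfy (3) and the following conditions:

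(i) $(\Lambda\mu_1,\dots,\Lambda\mu_k)$ solves the system of Lemma 4;

(ii) $[x-\theta,x]\mu_2=0$;

(iii) $\sum_{j=k+2}^m[1,\iota_j]\mu_j=(1-\epsilon)\Lambda\mu_1$;

(iv) $[x,x]\mu_{k+1}=0$.

Let $\mu\in N_\theta$ and $\rho=\Lambda\mu_1$. By (i) and (ii), $\Lambda\mu_2=\delta_\theta$ and $\rho\in C_\theta$. By (iii), $\mu|D=(1-\epsilon)\rho$. Hence $\rho\in C_\theta^D$.

Conversely, let $\rho\in C^D_\theta$ and set $\Lambda\mu_1=\rho$. Conditions (i) to (iii) are then satisfied by exactly one choice of the $\mu_j$ with $j\ne0,k+1$. Condition (iv) says that $\mu_{k+1}=w\delta_0$ with $w\ge0$. By Lemma 6(b), the corresponding solutions of (3) are $\mu^{(0)}+w\mu^{(1)}$, where $\mu^{(1)}\ne0$. By Lemma 6(c),

$$\mu^{(0)}(I)\le\frac{(1-\epsilon)+\epsilon/2}{1-\kappa}=1.$$

So exactly one $w\ge0$ gives a probability measure. Thus $\mu\mapsto(1-\epsilon)^{-1}\mu|D$ is an affine bijection of $N_\theta$ onto $C_\theta^D$. By Lemma 4, every member of $N_\theta$ has infinite support.

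We next combine the equations into one. In (i) to (iv), replace $\mu_j$ by $[b_j,T]\mu$ and $\delta_u$ by $[1,u]\mu$. By Lemma 6(a) this does not change $N_\theta$. By (1), every term now has the form $[a,f]\mu$ or $\partial[a,f]\mu$. Adding the same integer to all the maps $f$ in one equation only translates that equation. We may therefore arrange that maps belonging to different equations send $I$ to disjoint sets. The sum of the equations is then equivalent to their conjunction.

Choose an integer $R$ such that all these maps send $I$ into $(-R,R)$. We obtain

$$N_\theta=\Bigl\{\mu\in P;\ \int A_\theta\phi\,d\mu=0\text{ for all }\phi\in C^1[-R,R]\Bigr\},\qquad A_\theta\phi=\sum_{i=1}^La_i^\theta\,(\phi^{(d_i)}\circ f_i).\tag{6}$$

Here $f_i$ and $d_i\in\{0,1\}$ do not depend on $\theta$, and $a_i^\theta=a_i'+\theta a_i''$ for polynomials $a_i',a_i''$. By (6), $N_\theta$ is compact. The bijection found above equals $\mu\mapsto\Lambda[b_1,T]\mu$ and is therefore continuous. Hence $N_\theta$ reproduces $C_\theta^D$.

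Equation (iv) contributes the single term $[b_{k+1}T,T]\mu$, up to translation. Number this term first. Then $d_1=0$, the polynomial $a_1^\theta=b_{k+1}T$ is non-zero and independent of $\theta$, and $f_1$ is non-constant and different from the other $f_i$. Take $c$ and $r$ from Lemma 7. Put $\phi_n(s)=(s-c)^{-n-1}$ and

$$H(s,t)=\frac1{(s-c)(t-c)-r}=\sum_{n\ge0}r^n\phi_n(s)\phi_n(t).$$

The denominator is at least $3$ on $[-R,R]^2$, and $|\phi_n|,|\phi_n'|\le1$ on $[-R,R]$. Define

$$K_{\theta\eta}(x,y)=\sum_{i,j}a_i^\theta(x)\,a_j^\eta(y)\,\bigl(\partial_s^{d_i}\partial_t^{d_j}H\bigr)\bigl(f_i(x),f_j(y)\bigr)=\sum_{n\ge0}r^n\,A_\theta\phi_n(x)\,A_\eta\phi_n(y).$$

The first expression shows that $K_{\theta\eta}$ has the form asserted in the theorem. The second shows that, for every $\mu\in M$,

$$\int K_{\theta\eta}(x,y)\,d\mu(x)=A_\eta F_\mu(y),\qquad F_\mu=\sum_{n\ge0}r^n\Bigl(\int A_\theta\phi_n\,d\mu\Bigr)\phi_n.\tag{7}$$

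The function $F_\mu$ is holomorphic for $|z-c|>r$ and vanishes at infinity.

If $\mu\in N_\theta$, the payoff (7) vanishes identically. Conversely, suppose that $\mu\in P$ and that (7) is constant on $I$. Lemma 7 gives $F_\mu=0$, so $\int A_\theta\phi_n\,d\mu=0$ for all $n$. The $\phi_n$ span a dense subspace of $C^1[-R,R]$, as is seen by the substitution $u=1/(s-c)$ and Weierstrass's theorem. Hence $\mu\in N_\theta$, and the constant is zero. The same statements hold for the second player and $N_\eta$.

Now let $\mu$ and $\nu$ be optimal; such strategies exist by Ville's theorem. The payoff (7) is at least $v$ and has $\nu$-integral $v$, so it equals $v$ on the support of $\nu$. It is analytic near $I$. If that support is infinite, the payoff is therefore constant. With the symmetric argument we obtain:

($*$) If $\nu$ has infinite support, then $\mu\in N_\theta$ and $v=0$. If $\mu$ has infinite support, then $\nu\in N_\eta$ and $v=0$.

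In case (a), the members of $N_\theta$ and $N_\eta$ guarantee the payoff zero. Thus $v=0$ and they are optimal. They have infinite support, so by ($*$) there are no other optimal strategies.

In case (b), suppose that $N_\theta$ is empty and $N_\eta$ is not. Then $v\le0$. If $v$ were zero, the members of $N_\eta$ would be optimal, and ($*$) would produce a member of $N_\theta$. Hence $v<0$, and ($*$) shows that all optimal strategies have finite support. The other case is symmetric.

COROLLARY 1.1. *Any two non-empty closed convex subsets of $P(D)$ are reproduced by the two optimal sets of a rational game whose degree is bounded in terms of $D$ and $\epsilon$. If both sets are effective, the coefficients may be taken to be integers.*

*Proof.* Lemma 5 and Theorem 1(a).

COROLLARY 1.2. *Let $\rho,\rho'\in P$. There are rational games in which each player has exactly one optimal strategy, these strategies being arbitrarily close to $\rho$ and $\rho'$ in the variation norm.*

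*Proof.* Given $\epsilon$, choose $D$ by removing from $I$ an open interval whose $\rho$-measure and $\rho'$-measure are less than $\epsilon$. Apply Corollary 1.1 to the one-point sets consisting of the normalized restrictions of $\rho$ and $\rho'$ to $D$. The resulting strategies are within $4\epsilon$ of $\rho$ and $\rho'$.

In the rest of the paper, Theorem 1 is used with $D=[0,\frac12]$ and $\epsilon=\frac12$.

THEOREM 2. *There are rational games $K'$ and $K''$ with integer coefficients, and a computable sequence of rational numbers $\theta_e$, such that the game $K'+\theta_eK''$ behaves as follows.*

(a) *If the $e$th Turing machine halts, the value is negative and every optimal strategy has finite support.*

(b) *Otherwise the value is zero, each player has exactly one optimal strategy, and both strategies have infinite support.*

*Consequently, for rational games with integer coefficients and of degree at most a certain absolute constant, neither the vanishing of the value nor the existence of a finitely supported solution is decidable.*

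*Proof.* The inequality $\int(-t)\,d\rho\ge0$ defines $\{\delta_0\}$. Fix a rational $\eta$ with $C_\eta=\{\delta_0\}$, and write $K_{\theta\eta}=K'+\theta K''$. Given $e$, enumerate the polynomial $-t$, and also the polynomial $-1$ if the $e$th machine halts. Lemma 5 computes a rational $\theta_e$ for which $C_{\theta_e}$ is empty if the machine halts and is $\{\delta_0\}$ otherwise. Apply Theorem 1.

COROLLARY 2.1. *For the games of Theorem* 2(a), *no total computable function of $e$ gives a positive rational lower bound for $|v|$. Nor does one give an upper bound for the number of atoms needed in a solution.*

*Proof.* The value of a rational game with integer coefficients can be computed to any prescribed accuracy, by finding a Lipschitz constant and solving the matrix game on a fine grid. A bound of the first kind would therefore decide whether $v=0$. For given $n$, Tarski's theorem decides whether there is a saddle point in which each strategy has at most $n$ atoms. A bound of the second kind would therefore decide whether a finitely supported solution exists. Both conclusions contradict Theorem 2.

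**4. Programmes with rational kernels.** Let $K$ be the payoff of a rational game, and let $g,h$ be rational functions without poles on $I$. The problem

$$\text{minimize }\int g\,d\mu\quad\text{subject to}\quad\mu\in M,\quad\int K(x,y)\,d\mu(x)\ge h(y)\quad(y\in I)\tag{8}$$

is a programme in the sense of **(12)** for the pairing of measures with continuous functions. It is called *convergent* if its value is finite and attained.

Take $g=h=1$ and $K=K_{\theta\eta}+\gamma$, where $\theta,\eta$ are as in Theorem 1(a) and the positive integer $\gamma$ makes $K$ positive. Both the programme and its dual then satisfy the interior conditions of (**12**, Theorem 3 and Corollary 3.1). Their extremal elements are the optimal strategies divided by $\gamma$ (**12**, § 5.6). Thus Corollary 1.1 describes extremal sets of programmes to which the duality theory applies in its strongest form.

The values of rational games with integer coefficients are computable, as was noted above. For the general programme (8) even this fails.

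THEOREM 3. *Let the real number $\alpha$ be the limit of a computable increasing sequence of rational numbers. Then $\alpha$ is the value of a convergent programme* (8) *whose data have integer coefficients and degree at most an absolute constant. In particular, the value of such a programme need not be computable.*

*Proof.* Suppose first that $0\le\alpha\le\frac12$. The set $\{\rho\in P;\ \int t\,d\rho\ge\alpha\}$ is effective, so it equals $C_\theta$ for a rational $\theta$. Take $\eta$ as in Theorem 2, and put

$$h=A_\eta H(R,\cdot),\qquad K(x,y)=K_{\theta\eta}(x,y)+h(y),\qquad g=\Lambda b_1T.$$

By (7), the constraint says that $A_\eta F\ge0$ on $I$, where $F=F_\mu+(\mu(I)-1)H(R,\cdot)$. This holds for every $\mu\in N_\theta$.

Conversely, let $\mu$ be feasible. The integral of $A_\eta F$ against the member of $N_\eta$ is zero, and that measure has infinite support. By analyticity $A_\eta F=0$ on $I$, and Lemma 7 gives $F=0$. Comparing coefficients and using the density of the span of the $\phi_n$, we obtain

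$$\int A_\theta\phi\,d\mu+(\mu(I)-1)\phi(R)=0\qquad(\phi\in C^1[-R,R]).$$

A function $\phi$ which vanishes near all the sets $f_i(I)$ and has $\phi(R)=1$ shows that $\mu(I)=1$. Hence the feasible set is exactly $N_\theta$.

On this set $\int g\,d\mu=\int t\,d\rho$, where $\rho=\Lambda\mu_1$ ranges over $C_\theta^D$. The minimum is $\alpha$, attained for $\rho=\delta_\alpha$. Other values of $\alpha$ are obtained by adding a rational constant to $g$. For the last assertion, take $\alpha=\sum_{n\in E}4^{-n-1}$ with $E$ r.e. and not recursive.

**5. Examples.** 5.1. *The necessity of the auxiliary part.* Put $x_n=2^{-n!}$ and $\rho=\sum_{n\ge1}2^{-n}\delta_{x_n}$. We show that $\rho$ is not the unique optimal strategy of a player in any rational game, even one with real coefficients. Thus approximation cannot be replaced by equality in Corollary 1.2.

Suppose that $\rho$ is optimal. We may assume that it belongs to the first player and that $v=0$. Put $\Psi(y)=\int K(x,y)\,d\rho(x)$, which is non-negative on $I$. It is enough to find a non-zero signed measure $\sigma$, of total mass zero and carried by finitely many $x_n$, such that $|\int K(x,y)\,d\sigma(x)|$ is bounded on $I$ by a multiple of $\Psi(y)$. For then $\rho+t\sigma$ is optimal for all small $t$.

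If $\Psi$ is not identically zero, it has finitely many zeros in $I$, each of finite order. It suffices that $\int K(x,\cdot)\,d\sigma(x)$ vanish at these points to at least the same orders. These are finitely many linear conditions, so $\sigma$ exists.

Now let $\Psi=0$, and write $K=B/Q$ in lowest terms. If every irreducible complex factor of $Q$ involves only one variable, the functions $K(\cdot,y)$ span a space of finite dimension. Again only finitely many linear conditions are needed. It remains to exclude an irreducible factor $Q_0$ involving both variables.

Let $X=\{0,x_1,x_2,\dots\}$. The complex $y$ for which $Q(x,y)=0$ for some $x\in X$ form a closed countable set. Its complement is connected and contains $I$, so $\sum2^{-n}K(x_n,y)=0$ throughout that complement. For large $n$ choose a root $y_n$ of $Q_0(x_n,\cdot)$. Since $B$ and $Q_0$ have only finitely many common zeros, $y_n$ is a pole of $K(x_n,\cdot)$ for large $n$. Since $Q_0$ has no factor of the form $y-y^*$, the sequence $y_n$ takes each value only finitely often.

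The pole at $y_n$ must be cancelled by the other terms of the series. As $X\setminus\{x_n\}$ is compact, this requires $Q(x',y_n)=0$ for some $x'\in X\setminus\{x_n\}$. A fixed $x'$ can serve for only finitely many $n$. Thus, for large $n$, we have $x'=x_m$ with $m\ne n$, and $m\to\infty$ with $n$.

The resultant of $Q_0(x,y)$ and $Q(x',y)$ with respect to $y$ vanishes at all these pairs $(x_n,x_m)$. It is a non-zero polynomial, because $Q_0(x,y)$ is irreducible and does not divide $Q(x',y)$. But if $m\ne n$ and both exceed its degree, any two of its monomials differ at $(x_n,x_m)$ by a factor of at least $2^{\min(m,n)!}$. For large $m$ and $n$ one term therefore outweighs all the others. This is a contradiction.

5.2. *A game without computable optimal strategies.* Call a measure computable if an algorithm gives each of its moments to any prescribed accuracy. The integrals of piecewise linear functions with rational vertices can then be computed as well.

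Let $E'$ and $E''$ be disjoint r.e. sets which no recursive set separates. Put $u_n=2^{-n-2}$, and let $\psi_n$ be the tent function which equals $1$ at $u_n$ and vanishes outside $(u_n/2,2u_n)$. Let $C$ consist of the $\rho\in P(D)$ satisfying

$$\int\psi_n\,d\rho\ge2^{-n-1}\quad(n\in E'),\qquad\int\psi_n\,d\rho\le0\quad(n\in E'').$$

This set is effective. It is non-empty, since one may put mass $2^{-n-1}$ at $u_n$ for $n\in E'$ and the remaining mass at $0$. Corollary 1.1 gives a rational game with integer coefficients in which both optimal sets reproduce $C$.

For an optimal strategy $\mu$ of either player, $\int\psi_n\,d\mu$ is at least $2^{-n-2}$ when $n\in E'$ and is zero when $n\in E''$. If $\mu$ were computable, approximating these integrals would separate $E'$ from $E''$. Hence neither player has a computable optimal strategy.

5.3. *Arbitrary compact convex sets.* Let $X$ be a non-empty metrizable compact convex subset of a Hausdorff locally convex space. Countably many continuous affine functions separate its points, so $X$ embeds affinely in $[0,1]^{\mathbb N}$. With $u_n$ as in 5.2, the map

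$$(s_n)\mapsto\sum_{n\ge0}2^{-n-1}\bigl(s_n\delta_{u_n}+(1-s_n)\delta_0\bigr)$$

is a continuous affine injection of this cube into $P(D)$. By Corollary 1.1, any two such sets are affinely homeomorphic to the two optimal sets of a rational game with real coefficients, of degree at most an absolute constant. This applies, for example, to the optimal sets of any continuous game on compact metric strategy spaces.

5.4. *Uniqueness of the solution.* Take $\eta$ as in Theorem 2. Given $e$, compute a rational $\theta$ for which $C_\theta$ is defined by

$$\int t\,d\rho\le\frac1{n+1}\qquad(n\in E_e).$$

The set $C_\theta^D$ contains $\delta_0$, and it has no other member exactly when $E_e$ is infinite. Thus $K_{\theta\eta}$ has value zero, and its solution is unique exactly when $E_e$ is infinite. The latter property is $\Pi^0_2$-complete **(15)**. Uniqueness of the solution of a rational game with integer coefficients is therefore undecidable even when the value is known and an oracle for the halting problem is available.
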